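\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\x}{{\rm x}}
\newcommand{\z}{{\rm z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{The Exact Order of the Error in\\ Self-Averaging Expectation Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-averaging expectation propagation (EP) rests on a formula of \c{C}akmak, Opper, Fleury and Winther, which splits $\ln\det(\Lambda_\x+H^\top\Lambda_\z H)$ into terms involving one matrix each. We determine the order of its error for every measurement matrix $H$ of bounded norm whose rows and columns are put in random order. No freeness, orthogonal invariance or incoherence is assumed, and the dimensions are finite and arbitrary. For non-negative site precisions, the formula exceeds the mean log-determinant by an amount comparable, up to an additive constant, to one explicit quantity $\Delta$ read off a single resolvent. The total squared error of the scalar cavity approximation has the same order. Hence the error is $O(1)$ if, and only if, $\Delta=O(1)$, and accuracy of the formula is equivalent to self-averaging of the cavity variances. The criterion holds for randomly subsampled DCT matrices. It fails for some asymptotically free matrices, so freeness does not give the $O(1)$ error originally stated. We also prove upper bounds for indefinite precisions and for precisions that depend on the measurements.
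\end{abstract}

\section{Introduction}
Expectation propagation (EP) \cite{Minka,Adatap} fits a Gaussian density to a posterior by matching marginal moments. With a measurement matrix $H$, each sweep inverts $\Lambda_\x+H^\top\Lambda_\z H$, where $\Lambda_\x$ and $\Lambda_\z$ are diagonal. In large systems this inversion dominates the cost. Generalized approximate message passing \cite{Rangan} avoids it for matrices with iid entries by using two scalars in place of all the cavity variances.

\c{C}akmak, Opper, Fleury and Winther \cite{COFW} carried this simplification over to other ensembles. Their Theorem~1 assumes that the rules of free convolution hold in the limit, and expresses $\ln\det(\Lambda_\x+H^\top\Lambda_\z H)$ through three decoupled determinants and an error $\epsilon$. Two points remained unsettled. First, the theorem states $\epsilon=O(1)$, while its derivation identifies a normalized limit and so gives only $\epsilon=o(K)$ in dimension $K$. Second, the step from the formula to self-averaging of the cavity variances is, as the authors say, heuristic.

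\c{C}akmak and Opper \cite{CO} later proved self-averaging in mean square, without a rate, under stronger freeness assumptions. Quantitative resolvent estimates are known for sums and products of Haar-rotated matrices \cite{Kargin,BES,DingJi}. For Gaussian matrices there are estimates uniform in the diagonal part \cite{JSS} and an analysis of the EP dynamics \cite{XS}. For structured matrices, limit theorems hold under flatness or incoherence conditions \cite{AF,Kunisky}. Permutation invariance by itself gives freeness over the diagonal \cite{ACDGM,Imbert}, which does not reduce the cavity variances to scalars. These works give sufficient conditions. We know of no earlier estimate of $\epsilon$ from both sides for a general $H$.

In this paper we give such an estimate. Let $B$ be the covariance matrix of the \emph{scalar} approximation, with its diagonal centered, and let $\Delta=\sum_iB_{ii}^2+\sum_{i,j}B_{ij}^4$. For non-negative precisions in random order, Theorem~\ref{main} shows that
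\[
c\Delta-C\le-\E\epsilon\le C(1+\Delta),
\]
that $\epsilon$ fluctuates by $O(\sqrt{1+\Delta})$, and that the total squared error of the cavity approximation obeys the same two bounds as $-\E\epsilon$. This settles both points in that model. Theorems~\ref{indef} and~\ref{data} give upper bounds for indefinite and for data-dependent precisions.

Our starting point is the single-site change of variables of the coherent potential approximation \cite{Soven,VKE}, whose link with free probability is studied in \cite{NS,Chen}. Formal expansions in that literature show that the first correction is of fourth order. Sums of fourth powers also appear in the fourth moment of random subframes \cite{HZG}. We use no expansion. We switch the sites on one at a time, in the spirit of Lindeberg's method (see \cite{Chatterjee} for exchangeable variables). The new step is that, in a random order, the expectation of the functional defining $\Delta$ is conserved up to constants.

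Sections~II and III set up the model and the two errors. Section~IV states the main results, Section~V draws the consequences for self-averaging, and Section~VI treats specific matrices. Section~VII concludes. The theorems are proved in the Appendix.

\subsubsection*{Notations}
We write $\tr$ for the trace, $\Tr$ for the normalized trace, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The transpose $(\cdot)^\top$ involves no complex conjugation. The entries of a diagonal matrix $\Lambda$ are $\Lambda_i$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on a parameter $L\ge1$, and in particular not on the dimensions or their ratio.

\section{The System Model and Democratic Order}\label{model}
A vector $x\in\RR^K$ with a separable prior is observed through a separable likelihood of $z=Hx\in\RR^N$. We call the $n=K+N$ coordinates of $(x,z)$ \emph{sites}. They form two blocks $\cI_\x,\cI_\z$ of sizes $n_\x=K$ and $n_\z=N$. EP attaches a precision $\Lambda_i$ to each site, and $\Lambda=\operatorname{diag}(\Lambda_\x,\Lambda_\z)$.

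The ``democratic order'' of \cite{COFW} asks that the law of $H$ be invariant under independent permutations of rows and columns. There it is strengthened to orthogonal invariance. We keep the weaker requirement. Up to relabeling, permuting the columns and rows of $H$ amounts to permuting the entries of $\Lambda_\x$ and $\Lambda_\z$. Our model is therefore the following.

\emph{The matrix $H$ and the lists of entries of $\Lambda_\x$ and $\Lambda_\z$ are fixed. The two lists are placed on the diagonal by independent uniformly random permutations.}

By conditioning, this covers any democratic random $H$ independent of $\Lambda$. It also covers any $H$ combined with independent precisions that are identically distributed within each block.

\section{Expectation Propagation and Its Scalar Version}
Put
\begin{equation}
A=\begin{pmatrix}I\\H\end{pmatrix},\qquad M(\Lambda)=A^\top\Lambda A=\Lambda_\x+H^\top\Lambda_\z H,\qquad G(\Lambda)=AM(\Lambda)^{-1}A^\top .
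\end{equation}
Then $G(\Lambda)$ is the covariance of $(x,z)$ under the Gaussian approximation. The numbers $V_i$ defined by $G_{ii}(\Lambda)=1/(\Lambda_i+V_i)$ are called the cavity variances in \cite{COFW}, and we keep that name.

We identify a pair of scalars $\lambda=(\lambda_\x,\lambda_\z)$ with the matrix $\operatorname{diag}(\lambda_\x I,\lambda_\z I)$, and write $\Tr_aX=n_a^{-1}\sum_{i\in\cI_a}X_{ii}$. Self-averaging EP uses three pairs $\chi,\lambda,v$ satisfying
\begin{equation}\label{scalar}
\chi_a=\frac1{\lambda_a+v_a}=\Tr(\Lambda_a+v_aI)^{-1}=\Tr_aG(\lambda),\qquad a\in\{\x,\z\}.
\end{equation}
These are the equations of \cite[Theorem~1]{COFW} with the empirical R- and S-transforms written out, as in \cite[Section~V]{COFW}. They involve only the two lists and the singular values of $H$. The error in that theorem is
\begin{equation}\label{eps}
\epsilon=\ln\det M(\Lambda)-\ln\det(\Lambda+v)-\ln\det M(\lambda)-K\ln\chi_\x-N\ln\chi_\z .
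\end{equation}
Call a block \emph{active} if its list is not constant, and let $\cI$ be the union of the active blocks. An iid Gaussian prior, for instance, gives an inactive block, whose cavity variances EP never needs. We measure the failure of self-averaging by the unnormalized sum
\begin{equation}
\cE=\sum_{i\in\cI}\Big(G_{ii}(\Lambda)-\frac1{\Lambda_i+v_i}\Big)^2 .
\end{equation}

\section{The Non-Asymptotic Results}
\subsection{The Control Parameter}
For a real or complex pair $\lambda'$ with $M(\lambda')$ invertible, let $B(\lambda')$ be $G(\lambda')$ minus the pair $(\Tr_\x G(\lambda'),\Tr_\z G(\lambda'))$. Define
\begin{equation}
\Delta(\lambda')=\sum_{i\in\cI}|B_{ii}(\lambda')|^2+\sum_{i,j\in\cI}|B_{ij}(\lambda')|^4 .
\end{equation}
At a solution of \eqref{scalar} we write $B=B(\lambda)=G(\lambda)-\chi$ and $\Delta=\Delta(\lambda)$. Neither depends on the permutations. If the entries of $B$ are $O(n^{-1/2})$, then $\Delta=O(1)$.

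\subsection{The Two-Sided Result}
\begin{assumption}\label{as1}
We have $0<\|H\|\le L$. The entries of $\Lambda_\x$ lie in $[1/L,L]$. The entries of $\Lambda_\z$ lie in $[0,L]$ and are not all zero.
\end{assumption}

\begin{theorem}\label{main}
Under Assumption~\ref{as1}, the system \eqref{scalar} has exactly one positive solution, and the following hold for all $N$ and $K$.
\begin{itemize}
\item[(a)] $|\E\epsilon|+\E\cE\le C(1+\Delta)$.
\item[(b)] $\ln\E e^{\theta(\epsilon-\E\epsilon)}\le C\theta^2(1+\Delta)$ for $|\theta|\le c$, and $\ln\E e^{c\cE}\le C(1+\Delta)$.
\item[(c)] If the list of each active block has empirical variance at least $1/L$, then
\[
-\E\epsilon\ge c\Delta-C,\qquad \E\cE\ge c\Delta-C .
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{appmain}. Some variance condition is needed in (c), because $\epsilon$ and $\cE$ vanish for constant lists.

\subsection{Indefinite Precisions}
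In \cite{COFW} the matrix $\Lambda_\x$ may be indefinite as long as $M(\Lambda)$ is positive definite. We can allow negative entries in both blocks if positivity and stability hold with a margin.

\begin{assumption}\label{as2}
We have $\|H\|,\|\Lambda\|\le L$. A real solution of \eqref{scalar} is given, with $|\lambda_a|,|v_a|\le L$, $\Lambda+v\succeq I/L$ and $M(\lambda)\succeq I/L$. The $2\times2$ matrix
\begin{equation}\label{AT}
J_{ab}=\frac{\Tr(\Lambda_b+v_bI)^{-2}-\chi_b^2}{\chi_a^2\chi_b^2}\cdot\frac1{n_a}\sum_{i\in\cI_a,\,j\in\cI_b}B_{ij}^2
\end{equation}
has spectral radius at most $1-1/L$.
\end{assumption}
The last requirement is a two-block form of the de Almeida--Thouless (AT) stability condition discussed in the appendix of \cite{COFW}. Put $r_0=1/(4L(1+L^2))$, and let $\Delta^*$ be the maximum of $\Delta(\lambda')$ over complex pairs with $|\lambda'_a-\lambda_a|\le r_0$.

\begin{theorem}\label{indef}
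Under Assumption~\ref{as2}, let $\cG$ be the event $M(\Lambda)\succeq I/L$. Then
\[
\big(\E[\epsilon^21_\cG]\big)^{1/2}+\E[\cE1_\cG]\le C(1+\Delta^*).
\]
\end{theorem}
The proof is in Appendix~\ref{appindef}.

\section{Self-Averaging of the Cavity Variances}
\subsection{A Necessary and Sufficient Condition}
Suppose that Assumption~\ref{as1} holds and the rows of $H$ have norm at least $1/L$. Then $G_{ii}(\Lambda)$, $\chi_a$ and $(\Lambda_i+v_i)^{-1}$ lie in $[c,C]$. Thus $\cE$ is within constant factors of $\sum_{i\in\cI}(V_i-v_i)^2$. The next statement takes the place of the heuristic differentiation of $\epsilon$ in \cite{COFW}.

\begin{corollary}\label{iff}
Consider a sequence of systems satisfying the hypotheses of Theorem~\ref{main}(c) with a fixed $L$, and numbers $\rho_n\ge1$. Then
\[
\Delta=O(\rho_n)\iff \epsilon=O(\rho_n)\text{ in probability}\iff \E\cE=O(\rho_n).
\]
If $\rho_n\to\infty$, the same holds with $o$ in place of $O$.
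\end{corollary}
\begin{IEEEproof}
Parts (a) and (b) give $\E|\epsilon|+\E\cE\le C(1+\Delta)$. Part (c) gives $\Delta\le C(1+\E\cE)$. Parts (b) and (c) and Chernoff's bound give
\begin{equation}\label{neg}
\mathbb P(\epsilon>-c\Delta)\le e^{-c\Delta}\qquad\text{whenever }\Delta\ge C.
\end{equation}
These three bounds imply all the claims.
\end{IEEEproof}

\subsection{Precisions That Depend on the Matrix}
In a run of EP the precisions depend on $H$. We can treat two kinds of dependence. First, under Assumption~\ref{as1}, parts (a) and (b) and the Cauchy--Schwarz inequality give $\ln\E e^{c(|\epsilon|+\cE)}\le C(1+\Delta)$. Let the permutations have any law $\mathbb Q$, possibly chosen in view of $H$, with relative entropy $\mathrm{KL}$ from the uniform law. The Gibbs variational inequality then yields
\begin{equation}
\E_{\mathbb Q}(|\epsilon|+\cE)\le C(1+\Delta+\mathrm{KL}).
\end{equation}
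Second, the precisions may be functions of a Gaussian field whose covariance depends on $H$. No permutations are involved in this case.

\begin{theorem}\label{data}
Let $0<\|H\|\le L$. Let $\xi\in\RR^n$ be centered Gaussian with covariance $\Omega$, where $\Omega_{ii}=1$ and $\|\Omega\|\le L$. Let $\Lambda_i=F_a(\xi_i)$ for $i\in\cI_a$, where $F_\x:\RR\to[1/L,L]$ and $F_\z:\RR\to[0,L]$ are $L$-Lipschitz and $F_\z\not\equiv0$. Call block $a$ active if $F_a$ is not constant. Define $\epsilon,\cE,\Delta$ from the positive solution of \eqref{scalar} with $\Tr(\Lambda_a+v_aI)^{-1}$ replaced by its expectation. Then, with $\Delta'=\Delta+\sum_{i\ne j}\Omega_{ij}^4$,
\[
\E\cE\le C\Delta',\qquad \E|\epsilon|\le C\sqrt{n\Delta'} .
\]
\end{theorem}
The proof is in Appendix~\ref{appdata}. If $H$ has rows of unit norm and $x$ is standard Gaussian, we may take $\xi=(x,Hx)$. The precisions are then functions of the signal and its measurements, and $H$ is deterministic.

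\section{Examples}
\subsection{Matrices with Bounded Error}
Let $HH^\top=I$, $\Pi=H^\top H$ and $\alpha=N/K$. Direct inversion gives
\begin{equation}\label{rowB}
B(\lambda)=\frac1{\lambda_\x+\lambda_\z}\begin{pmatrix}-\frac{\lambda_\z}{\lambda_\x}(\Pi-\alpha I)&H^\top\\H&0\end{pmatrix},
\end{equation}
where the upper left block is zero if $N=K$. In Theorem~\ref{main}(c) with both blocks active we have $\lambda_\x,\lambda_\z\in[c,C]$ (see the end of Appendix~\ref{appmain}). So $\Delta$ is within constant factors of
\begin{equation}\label{rowD}
\sum_k(\Pi_{kk}-\alpha)^2+\sum_{k\ne l}\Pi_{kl}^4+\sum_{j,k}H_{jk}^4 ,
\end{equation}
which depends on $H$ alone.

\begin{proposition}\label{ens}
Let $H$ be either
\begin{itemize}
\item[(i)] orthogonally invariant from both sides, with fixed singular values at most $L$; or
\item[(ii)] made of $N$ uniformly chosen distinct rows of an orthogonal $K\times K$ matrix $\Psi$ with $|\Psi_{jk}|\le L/\sqrt K$.
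\end{itemize}
Let $\lambda$ be a fixed pair with $M(\lambda)\succeq I/L$. Then $\E_H\Delta^*\le C$.
\end{proposition}
\begin{IEEEproof}
On the polydisc of radius $2r_0$ about $\lambda$ we have $\|M(\lambda')^{-1}\|\le2L$. There $\Delta(\lambda')$ is a sum of squared moduli of holomorphic functions. By the sub-mean value property, $\Delta^*$ is at most $16$ times its average over this polydisc. It therefore suffices to bound $\E_H\Delta(\lambda')$ for each $\lambda'$.

In case (i), the blocks of $B(\lambda')$ are $O_1D_1O_1^\top$, $O_2D_2O_2^\top$, $O_2D_3O_1^\top$ and the transpose of the last. Here $O_1,O_2$ are independent Haar matrices, the $D_j$ are deterministic and bounded, and $D_1,D_2$ are diagonal and traceless. For $u$ uniform on the unit sphere of $\RR^m$ and $D$ diagonal and traceless,
\[
\E|u^\top Du|^2\le2\|D\|^2/m,\qquad \E|w^\top u|^4\le3\|w\|^4/m^2 .
\]
The first bound handles the diagonal entries. For an off-diagonal entry we condition on one of the two Haar rows involved and use the second. This gives $\E|B_{ij}|^4\le C/\max(n_a,n_b)^2$ for distinct $i\in\cI_a$, $j\in\cI_b$. Summing proves the claim.

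In case (ii), $\sum H_{jk}^4\le L^4$. Also $\Pi_{kl}$ has mean $\alpha\delta_{kl}$, and it is a sum of $N$ terms bounded by $L^2/K$ and sampled without replacement. By Hoeffding's inequality \cite{Hoeffding}, its second and fourth central moments are at most $C/K$ and $C/K^2$. Now use \eqref{rowB}.
\end{IEEEproof}

For both ensembles Theorems~\ref{main} and~\ref{indef} thus bound $\epsilon$ and $\cE$ in mean by a constant, with no logarithmic loss and at any aspect ratio. Case (i) includes iid Gaussian matrices, conditionally on their singular values. There this order is the one suggested by the Haar theory \cite{Kargin,BES}. Case (ii) includes the discrete cosine transform (DCT) model simulated in \cite{COFW}, with rows and columns permuted independently. In case (ii), Theorem~\ref{data} with $\xi=(x,Hx)$ also gives $\E\cE\le C$.

\subsection{Democratic Order Does Not Suffice}
Take the \emph{first} $N$ rows of the DCT matrix $\Psi_{jk}=\sqrt{(2-\delta_{j0})/K}\cos(\pi j(k+\frac12)/K)$, $0\le j,k<K$, and let $N/K\to\alpha_0\in(0,1)$. Uniformly for $K/4\le k\le3K/4$,
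\[
\Pi_{k,k+1}=\frac1K\sum_{j<N}\Big[\cos\frac{\pi j}K+\cos\frac{2\pi j(k+1)}K\Big]+O(1/K)\longrightarrow\frac{\sin\pi\alpha_0}\pi .
\]
So \eqref{rowD} is of order $K$. With both blocks active, Theorem~\ref{main}(c) shows that $-\E\epsilon$ and $\E\cE$ are of order $K$. The formula and self-averaging both fail at leading order, although the singular values are those of case (ii) and the entries obey the same bound.

\subsection{Freeness Does Not Give a Bounded Error}\label{counter}
Let $N=K=md$ with $m\ge d\to\infty$. Let $H$ be block diagonal with $m$ independent Haar orthogonal blocks of size $d$. Let the entries of $\Lambda$ be iid uniform on $\{1,2\}$ and independent of $H$.

The normalized trace of a word in $\Lambda_\x$ and $H^\top\Lambda_\z H$ is an average of $m$ bounded iid variables. Their mean tends to the free value as $d\to\infty$, by asymptotic freeness under Haar conjugation \cite{CS}. Since $m\ge\sqrt K$, Hoeffding's inequality and the Borel--Cantelli lemma show that the two matrices are almost surely asymptotically free. Moreover $HH^\top=I$, and $\Tr M(\Lambda)^{-1}\le1/2$, whereas $\Tr(H^\top\Lambda_\z H)^{-1}\to3/4$. Hence all hypotheses of \cite[Theorem~1]{COFW} hold.

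Each row satisfies $\sum_kH_{jk}^4\ge1/d$, so $\Delta\ge cK/d$. By \eqref{neg} with $L=8$, almost surely
\[
\epsilon\le-cK/d\qquad\text{for all large }K .
\]
As $d$ may grow arbitrarily slowly, those hypotheses imply no rate better than $o(K)$.

\section{Summary and Outlook}
For non-negative precisions in random order, one quantity $\Delta$ gives the order of the error of the decoupled log-determinant and of the scalar cavity approximation. The condition $\Delta=O(1)$ is exactly what the $O(1)$ statement of \cite{COFW} requires in this model.

For indefinite or data-dependent precisions we have proved upper bounds only. We have also not shown that the precisions at an EP fixed point fall under either kind of dependence in Section~V. For structured matrices such as the DCT this is a natural next question.

\appendices
\section{Proof of Theorem~\ref{main}}\label{appmain}
\subsection{Preliminaries}
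The first lemma is the change of variables of \cite{Soven,VKE}, written for two blocks.

\begin{lemma}\label{red}
Let $\lambda,v$ be complex pairs and $\Lambda$ a complex diagonal matrix, with $\lambda+v$, $\Lambda+v$, $M(\lambda)$ and $M(\Lambda)$ invertible. Put $\chi=(\lambda+v)^{-1}$, $B=G(\lambda)-\chi$, $W=\chi(\Lambda+v)$ and
\begin{equation}\label{Tdef}
T=W^{-1}(\Lambda-\lambda)=\chi^{-1}-\chi^{-2}(\Lambda+v)^{-1}.
\end{equation}
Then
\begin{align}
\det M(\Lambda)&=\det M(\lambda)\,\det W\,\det(I+TB),\label{red1}\\
B(I+TB)^{-1}&=W\big[G(\Lambda)-(\Lambda+v)^{-1}\big]W.\label{red2}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $I+(\Lambda-\lambda)G(\lambda)=W(I+TB)$. By Sylvester's identity the left side has determinant $\det M(\Lambda)/\det M(\lambda)$, which gives \eqref{red1}. Next, $G(\Lambda)[I+(\Lambda-\lambda)G(\lambda)]=G(\lambda)$. With $g=B(I+TB)^{-1}$ and $I-\chi T=W^{-1}$ this gives
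\[
G(\Lambda)W=(\chi+B)(I+TB)^{-1}=\chi(I-Tg)+g=\chi+W^{-1}g .
\]
Multiplying by $W$ on the left yields \eqref{red2}.
\end{IEEEproof}

At a solution of \eqref{scalar}, the entries of $T$ sum to zero in each block, and they vanish on an inactive block. In the latter case $I+TB$ is block triangular. Restricting $T$ and $B$ to $\cI$ then changes neither $\det(I+TB)$ nor the $\cI\times\cI$ part of $B(I+TB)^{-1}$. We always make this restriction. It leads to the following setting, in which $n$ denotes the number of remaining sites.

\emph{Setting with parameter $\ell\ge1$.} The matrix $B=B^\top$ is complex, and its $n$ indices form at most two blocks. Block $a$ carries a convex set $\cT_a\subset\{t\in\mathbb C:|t|\le\ell\}$ containing $0$, and a list of $n_a$ points of $\cT_a$ with sum zero. The mean of $|t|^2$ over this list is $\sigma_a^2$. Let $\cT$ be the set of diagonal matrices whose entries in block $a$ lie in $\cT_a$. For every $T\in\cT$, the matrix $I+TB$ is invertible and
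\[
g(T)=B(I+TB)^{-1}\quad\text{satisfies}\quad\|g(T)\|\le\ell .
\]
Let $\epsilon(T)$ be the continuous branch of $\ln\det(I+TB)$ on $\cT$ with $\epsilon(0)=0$. We call the setting \emph{real} if $B$ and the sets $\cT_a$ are real.

In the next two subsections constants depend only on $\ell$. For the symmetric matrix $g=g(T)$ define
\begin{gather*}
S_{jk}=|g_{jk}|^2,\qquad d_j=S_{jj},\qquad q_j=\sum_kS_{jk}^2,\qquad \varphi_j=d_j+q_j,\\
\psi_j=\varphi_j+\sum_kS_{jk}\varphi_k,\qquad D=\sum_jd_j,\qquad \Phi=\sum_j\varphi_j .
\end{gather*}
Thus $\Phi(0)=\Delta$. The row sums of $S$ are at most $\ell^2$, so
\begin{equation}\label{psisum}
\psi_j\le C,\qquad \sum_j\psi_j\le C\Phi .
\end{equation}

\subsection{Changing One Site}
\begin{lemma}\label{one}
Let $T,T'\in\cT$ differ only at site $i$, and let $\delta=T'_i-T_i$. Primes denote values at $T'$. There are numbers $\beta_i,\gamma_i$, depending on $T$ and $i$ but not on $\delta$, with $|\beta_i|+|\gamma_i|\le C\psi_i^{1/2}$, such that:
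\begin{itemize}
\item[(i)] $cd_i\le d_i'\le Cd_i$, and for all $j$,
\[
|g'_{jj}-g_{jj}|\le CS_{ij},\qquad c\varphi_j\le\varphi_j'\le C\varphi_j,\qquad \psi_j'\le C(\psi_j+S_{ij}\psi_i);
\]
\item[(ii)] $D'-D\ge\re(\delta\gamma_i)-C(d_i\psi_i)^{1/2}+c|\delta|^2q_i$;
\item[(iii)] $|\Phi'-\Phi-\re(\delta\beta_i)|\le C\psi_i$;
\item[(iv)] $|\epsilon'-\epsilon-\delta g_{ii}|\le Cd_i$, and in the real setting $\epsilon'-\epsilon\le\delta g_{ii}-c\delta^2d_i$.
\end{itemize}
Here $C$ and $1/c$ are bounded by a fixed polynomial in $\ell$.
\end{lemma}
\begin{IEEEproof}
The ratio $\det(I+T'B)/\det(I+TB)$ equals $1+\delta g_{ii}$. By symmetry its inverse is $1-\delta g'_{ii}$. The same holds along the segment from $T$ to $T'$, so
\begin{equation}\label{den}
c\le|1+s\delta g_{ii}|\le C\qquad(0\le s\le1).
\end{equation}
The Sherman--Morrison formula gives
\begin{equation}\label{SM}
g'_{jk}=g_{jk}-\tau g_{ji}g_{ik},\qquad \tau=\frac{\delta}{1+\delta g_{ii}} ,
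\end{equation}
where $c|\delta|\le|\tau|\le C$ and $|\tau-\delta|\le Cd_i^{1/2}$.

(i) By \eqref{SM}, $g'_{ii}=g_{ii}/(1+\delta g_{ii})$, $|g'_{jj}-g_{jj}|\le CS_{ij}$ and $S'_{jk}\le C(S_{jk}+S_{ji}S_{ik})$. Since $S_{ij}^2\le q_j$ and $q_i\le C$, we get
\[
\varphi'_j\le C(\varphi_j+S_{ij}^2+S_{ij}^2q_i)\le C\varphi_j .
\]
The reverse bound follows by exchanging $T$ and $T'$. Inserting the bounds on $S'_{jk}$ and $\varphi'_k$ into the definition of $\psi'_j$ gives the last claim.

(ii) Put $\gamma_i=-2\sum_j\bar g_{jj}g_{ij}^2$. Then \eqref{SM} gives
\begin{equation}\label{Dinc}
D'-D=\re(\tau\gamma_i)+|\tau|^2q_i .
\end{equation}
By Cauchy--Schwarz, $|\gamma_i|\le2\sum_jS_{ij}d_j^{1/2}\le C\psi_i^{1/2}$. The bounds on $\tau$ now prove (ii).

(iii) Apply $|a+b|^4=|a|^4+4|a|^2\re(\bar ab)+O(|a|^2|b|^2+|b|^4)$ to \eqref{SM} and sum over $j,k$. The linear term is $\re(\tau\tilde\gamma_i)$, with $\tilde\gamma_i=-4\sum_{j,k}S_{jk}\bar g_{jk}g_{ji}g_{ik}$. Since $2|g_{ji}g_{ik}|\le S_{ij}+S_{ik}$,
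\[
|\tilde\gamma_i|\le4\sum_jS_{ij}\sum_k|g_{jk}|^3\le4\ell\sum_jS_{ij}q_j^{1/2}\le C\psi_i^{1/2}.
\]
The remainder is at most $C$ times
\[
\sum_{j,k}S_{ij}S_{jk}S_{ki}+q_i^2\le\sum_jS_{ij}(q_jq_i)^{1/2}+q_i^2\le C\psi_i .
\]
Add \eqref{Dinc} and put $\beta_i=\gamma_i+\tilde\gamma_i$. Replacing $\tau$ by $\delta$ costs at most $C(d_i\psi_i)^{1/2}\le C\psi_i$.

(iv) With $u=\delta g_{ii}$,
\[
\epsilon'-\epsilon=\int_0^1\frac{u\,{\rm d}s}{1+su}=u-u^2\int_0^1\frac{s\,{\rm d}s}{1+su}.
\]
Now use \eqref{den}. In the real setting $1+su$ is positive by continuity.
\end{IEEEproof}

\subsection{Switching On the Sites in Random Order}
We need the modified logarithmic Sobolev inequality for random transpositions \cite{GQ,BT}. For a real function $F$ of a uniform permutation of $m$ objects it states
\[
\Ent(e^F)\le\frac{C_0}m\sum_{i,j}\E\big[(F^{ij}-F)(e^{F^{ij}}-e^F)\big].
\]
Here $C_0$ is absolute, $F^{ij}$ is the value after exchanging positions $i$ and $j$, and $\Ent(Y)=\E[Y\ln Y]-\E Y\ln\E Y$. Use $(a-b)(e^a-e^b)\le(a-b)^2(e^a+e^b)/2$, symmetry, and subadditivity of entropy on product spaces. For a function of our independent permutations we obtain
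\begin{equation}\label{mlsi}
\Ent(e^F)\le C_0\E[\Gamma(F)e^F],\qquad \Gamma(F)=\sum_a\frac1{n_a}\sum_{i,j\in\cI_a}|F^{ij}-F|^2 .
\end{equation}
Applying this to $\theta F$ with $\theta\to0$ gives $\operatorname{Var}F\le2C_0\E\Gamma(F)$.

\begin{proposition}\label{core}
In the above setting, let $T$ be a uniformly random arrangement of the lists within their blocks, and let $p=1+\Phi(0)$.
\begin{itemize}
\item[(a)] Each of $\E\Phi(T)$, $|\E\epsilon(T)|$ and $\E|\epsilon(T)-\E\epsilon(T)|^2$ is at most $p\exp((2\ell)^{C_1})$, with $C_1$ absolute.
\item[(b)] In the real setting, $\ln\E e^{c\Phi(T)}\le Cp$, and $\ln\E e^{\theta(\epsilon(T)-\E\epsilon(T))}\le C\theta^2p$ for $|\theta|\le c$.
\item[(c)] In the real setting with all $\sigma_a^2\ge1/\ell$, we have $\E D(T)\ge cp-C$ and $-\E\epsilon(T)\ge cp-C$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Let $i_0,\dots,i_{n-1}$ be a uniformly random ordering of all sites, independent of $T$. Let $T^k\in\cT$ agree with $T$ at $i_0,\dots,i_{k-1}$ and vanish elsewhere. Put
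\[
p_k=1+\E\Phi(T^k),\qquad y_k=1+\E D(T^k),\qquad w_k=\frac1{\sqrt{n(n-k)}}\quad(k<n).
\]
Then $p_0=p$, $1/n\le w_k\le n^{-1/2}$ and $\sum_kw_k\le2$. In step $k$ we write $i=i_k$ and $\delta=T_i$, and we evaluate $g,S,d,q,\varphi,\psi$ at $T^k$.

\emph{Step 1: the next value is almost centered.} Let $\mu$ and $\nu$ be the conditional means of $\delta$ and $|\delta|^2$, given the ordering and the list items placed at $i_0,\dots,i_{k-1}$. Let $a$ be the block of $i$, and let $m_b$ be the number of sites among $i_k,\dots,i_{n-1}$ in block $b$. Given the ordering, $\mu$ and $\nu$ are the averages of $t$ and $|t|^2$ over a uniform sample of $m_a$ items of list $a$, drawn without replacement. They have means $0$ and $\sigma_a^2$, and variances at most $C/m_a$. Given $i_0,\dots,i_{k-1}$, the site $i$ lies in block $b$ with probability $m_b/(n-k)$. Hence $\E[1/m_a]\le2/(n-k)$, and
\begin{equation}\label{mu}
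\E|\mu|^2+\E(\nu-\sigma_a^2)^2\le\frac C{n-k}.
\end{equation}

\emph{Step 2: the next site is typical.} Let $T^{k,j}$ be defined like $T^k$, after exchanging the sites $i$ and $j$ in the ordering. For an independent uniform $j$ this exchange preserves the law of the ordering. So for any functions $F_j$ on $\cT$,
\[
\E F_i(T^k)=\frac1n\sum_j\E F_j(T^{k,j}).
\]
One passes from $T^k$ to $T^{k,j}$ by changing at most site $i$ and then site $j$. Two applications of Lemma~\ref{one}(i) give
\begin{gather*}
\psi_j(T^{k,j})\le C(\psi_j+S_{ij}\psi_i),\qquad \varphi_j(T^{k,j})\ge c\varphi_j,\\
cd_j-CS_{ij}^2\le d_j(T^{k,j})\le C(d_j+S_{ij}^2).
\end{gather*}
Sum over $j$, and use \eqref{psisum}, $q_i=\varphi_i-d_i$ and $y_k\ge1$. This yields
\begin{equation}\label{typ}
n\E\psi_i\le Cp_k,\qquad cy_k-C\le n\E d_i\le Cy_k,\qquad n\E q_i\ge cp_k-Cy_k .
\end{equation}
By \eqref{mu}, \eqref{typ} and Cauchy--Schwarz,
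\begin{equation}\label{drift}
\E\big[(|\mu|+|\nu-\sigma_a^2|)\psi_i^{1/2}\big]\le Cw_k\sqrt{p_k}.
\end{equation}

\emph{Step 3: proof of (a).} In Lemma~\ref{one}(iii) and (iv), conditioning replaces $\delta$ by $\mu$ in the linear terms. Therefore
\begin{equation}\label{gron}
|p_{k+1}-p_k|+|\E\epsilon(T^{k+1})-\E\epsilon(T^k)|\le C\,\E[|\mu|\psi_i^{1/2}+\psi_i]\le Cw_kp_k .
\end{equation}
Hence $p_k\le e^{2C}p$ for all $k$, and $|\E\epsilon(T)|\le2Ce^{2C}p$.

A transposition of two entries $j,l$ of $T$ consists of two one-site changes within $\cT$. By Lemma~\ref{one}(i), (iii) and (iv), it changes $\Phi$ and $\epsilon$ by at most $C(\psi_j(T)+\psi_l(T))^{1/2}$. By \eqref{psisum},
\begin{equation}\label{self}
\Gamma(\Phi)+\Gamma(\epsilon)\le C\Phi .
\end{equation}
The variance bound follows by applying the inequality after \eqref{mlsi} to $\re\epsilon$ and $\im\epsilon$. Every constant $C$ so far is polynomial in $\ell$, which proves (a).

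\emph{Step 4: proof of (b).} This is the Herbst argument in the form of \cite{BG}; see also \cite{SS}. Let $\kappa(\theta)=\ln\E e^{\theta\Phi}$. By \eqref{mlsi} and \eqref{self}, $\theta\kappa'-\kappa\le C\theta^2\kappa'$, that is, $(\kappa/\theta)'\le C\kappa'$. Integration gives $\kappa(\theta)\le2\theta\E\Phi\le C\theta p$ for $0\le\theta\le c$.

Next apply the Gibbs inequality $\E[Ue^F]\le\Ent(e^F)+\E e^F\ln\E e^U$ with $U=2C_0\Gamma(F)$. With \eqref{mlsi} it gives $\Ent(e^F)\le\E e^F\ln\E e^{2C_0\Gamma(F)}$. Take $F=\pm\theta(\epsilon-\E\epsilon)$ and $\kappa_\pm(\theta)=\ln\E e^F$. Then
\[
\theta\kappa_\pm'-\kappa_\pm\le\kappa(C\theta^2)\le C\theta^2p\qquad(0<\theta\le c).
\]
Since $\kappa_\pm(\theta)/\theta\to0$ as $\theta\to0$, integration gives $\kappa_\pm(\theta)\le C\theta^2p$.

\emph{Step 5: proof of (c).} We have $p\le Cn$, so for bounded $n$ the claim follows from (a). We may thus take $n$ so large that $Cw_k\le1/2$ in \eqref{gron}. Then $cp\le p_k\le Cp$ for all $k$.

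Both $q_i$ and $d_i$ are at most $C\psi_i^{1/2}$. So \eqref{drift} gives
\begin{equation}\label{gain}
\E[\delta^2q_i]\ge\ell^{-1}\E q_i-Cw_k\sqrt p,\qquad \E[\delta^2d_i]\ge\ell^{-1}\E d_i-Cw_k\sqrt p .
\end{equation}
Lemma~\ref{one}(ii), with \eqref{typ}, \eqref{drift} and \eqref{gain}, yields
\[
y_{k+1}-y_k\ge\frac{cp-Cy_k-C\sqrt{y_kp}}n-Cw_k\sqrt p .
\]
Bound $C\sqrt{y_kp}$ by $cp/2+C^2y_k/(2c)$. With new constants,
\[
y_{k+1}\ge(1-C/n)y_k+cp/n-Cw_k\sqrt p .
\]
For large $n$, iteration gives $y_k\ge cpk/n-C\sqrt p$. Hence $y_k\ge cp-C$ for $k\ge n/2$. The case $k=n$ is the bound on $\E D(T)$.

Finally, Lemma~\ref{one}(iv), \eqref{drift} and \eqref{gain} give
\[
\E\epsilon(T)\le C\sqrt p-c\sum_{k<n}\E d_{i_k}(T^k).
\]
All terms of the sum are non-negative. By \eqref{typ}, those with $k\ge n/2$ are at least $(cp-C)/n$. Thus $\E\epsilon(T)\le C-cp$.
\end{IEEEproof}

\subsection{Derivation of Theorem~\ref{main}}
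Define
\begin{equation}\label{hats}
\hat\lambda_a(v_a)=\frac1{\Tr(\Lambda_a+v_aI)^{-1}}-v_a,\qquad \hat v_a(\lambda)=\frac1{\Tr_aG(\lambda)}-\lambda_a .
\end{equation}
Then \eqref{scalar} says that $\lambda=\hat\lambda(v)$ and $v=\hat v(\lambda)$. Let $P_a$ be the interval between the smallest and largest entries of $\Lambda_a$. The function $\hat\lambda_a$ takes values in $P_a$. It is non-decreasing, because
\begin{equation}\label{hder}
\hat\lambda_a'(v_a)=\frac{\Tr(\Lambda_a+v_aI)^{-2}}{(\Tr(\Lambda_a+v_aI)^{-1})^2}-1\ge0 .
\end{equation}

\emph{Existence.} For $\lambda\in P_\x\times P_\z$ we have $0<\Tr_\x G(\lambda)\le1/\lambda_\x$ and $0<\Tr_\z G(\lambda)\le L^2/(\lambda_\x+\lambda_\z L^2)$. Hence $\hat v_\x\ge0$ and $\hat v_\z\ge L^{-3}$. So $\hat\lambda\circ\hat v$ maps $P_\x\times P_\z$ continuously into itself, and it has a fixed point by Brouwer's theorem. At that point $\lambda_\z>0$ because $\Lambda_\z\ne0$, and then $v_\x>0$ because $H\ne0$.

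\emph{Uniqueness.} For a positive solution put $b_a=\lambda_a\chi_a=\Tr[\Lambda_a(\Lambda_a+v_aI)^{-1}]$. This is strictly decreasing in $v_a$, and $Kb_\x+Nb_\z=\tr(\lambda G(\lambda))=K$. So $b_\z$ determines the solution. A solution with larger $b_\z$ has smaller $v_\z$ and larger $v_\x$. By \eqref{hder}, its ratio $s=\lambda_\z/\lambda_\x$ is then no larger. But $Nb_\z=\tr[sH^\top H(I+sH^\top H)^{-1}]$ is strictly increasing in $s$. Hence there is only one solution.

\emph{The estimates.} Let $\cT_a$ be the image of $P_a$ under the map \eqref{Tdef}. It is an interval, and it contains $0$ because $\lambda_a\in P_a$. Let $\Lambda'$ have its entries in the intervals $P_a$. Then $M(\Lambda')\succeq I/L$, $\Lambda'+v\succeq L^{-3}I$ and $\|\Lambda'-\lambda\|\le L$. So the entries of $W=\chi(\Lambda'+v)$ and of $W^{-1}$ lie in $(0,1+L^4]$. By \eqref{Tdef} and \eqref{red2}, we are in the real setting with $\ell=C$.

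By \eqref{red1}, the error \eqref{eps} equals $\epsilon(T)$. By \eqref{red2}, $cD(T)\le\cE\le CD(T)\le C\Phi(T)$. By \eqref{Tdef}, $\sigma_a^2\ge c\Tr(\Lambda_a-\lambda_aI)^2$, which is at least $c$ times the empirical variance of list $a$. Theorem~\ref{main} now follows from Proposition~\ref{core}, after enlarging $\ell$ if necessary.

For \eqref{rowD}, note also that $\lambda_\z=b_\z/\chi_\z=\Tr_\z(\Lambda W^{-1})\ge c\Tr\Lambda_\z$. This is at least $c/L^2$ when the list of $\Lambda_\z$ has variance at least $1/L$.

\section{Proof of Theorem~\ref{indef}}\label{appindef}
The intermediate matrices of Appendix~\ref{appmain} may now be singular. We move $\Lambda$ off the real axis and return by Levinson's theorem \cite{Levinson}, \cite[Ch.~VII]{Koosis}, in the following form.

\emph{Let $m:(0,b)\to[e,\infty)$ be non-increasing, with $\int_0^b\ln\ln m(\eta)\,{\rm d}\eta<\infty$. There is a constant $C(m,b)$ such that $|F(0)|\le C(m,b)$ for every $F$ that is holomorphic on the square $|\re\zeta|,|\im\zeta|<b$ and satisfies $|F(\zeta)|\le m(|\im\zeta|)$ off the real axis.}

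\subsection{Continuation of the Scalars under AT Stability}
We have $1/(2L)\le\chi_a\le L$. So the maps \eqref{hats} are holomorphic and bounded by $C$ on complex neighborhoods of radius $c$ of $v$ and $\lambda$. With $\mathbf 1=(1,1)^\top$, consider the equation
\begin{equation}\label{ueq}
u=\zeta\mathbf 1+\hat v\big(\hat\lambda(u)+\zeta\mathbf 1\big).
\end{equation}
It is solved by $u=v$ at $\zeta=0$. Since $\Tr_aB=0$,
\[
\partial_b\hat v_a(\lambda)=\frac1{\chi_a^2n_a}\sum_{i\in\cI_a,j\in\cI_b}G_{ij}(\lambda)^2-\delta_{ab}=\frac1{\chi_a^2n_a}\sum_{i\in\cI_a,j\in\cI_b}B_{ij}^2\ge0 .
\]
By \eqref{hder}, the Jacobian in $u$ of the right side of \eqref{ueq} at $(v,0)$ is the matrix $J$ of \eqref{AT}. Its entries lie in $[0,C]$, and $|\det(I-J)|\ge L^{-2}$. So $(I-J)^{-1}=\sum_{j\ge0}J^j$ also has entries in $[0,C]$.

Cauchy's estimates bound the second derivatives of the right side of \eqref{ueq} by $C$. The implicit function theorem therefore gives a holomorphic solution $u(\zeta)$ on a disc $|\zeta|<r$, with $r$ depending only on $L$. It satisfies $|u(\zeta)-v|\le C|\zeta|$ and is real for real $\zeta$. Moreover, entrywise,
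\[
u'(0)=(I-J)^{-1}\big(\mathbf 1+\partial\hat v(\lambda)\mathbf 1\big)\ge\mathbf 1 .
\]
After decreasing $r$ we have $\re u_a'\ge1/2$ on the disc. Hence $\im u_a(\zeta)\ge\eta/2$ when $\eta=\im\zeta>0$.

Put $v(\zeta)=u(\zeta)-\zeta\mathbf 1$ and $\lambda(\zeta)=\hat\lambda(u(\zeta))+\zeta\mathbf 1$. These solve \eqref{scalar} for $\Lambda+\zeta I$. For $\im u_a>0$,
\[
\im\hat\lambda_a(u_a)=\im u_a\left(\frac{\Tr|\Lambda_a+u_aI|^{-2}}{|\Tr(\Lambda_a+u_aI)^{-1}|^2}-1\right)\ge0 .
\]
Consequently
\begin{equation}\label{imag}
\im\lambda_a(\zeta)\ge\eta,\qquad \im v_a(\zeta)\ge-\eta/2\qquad(\eta>0).
\end{equation}

\subsection{Return to the Real Axis}
Decrease $r$ again, so that $r\le r_0$ and the following hold on the disc. First, $|\lambda_a(\zeta)-\lambda_a|\le r_0$. Second, the real parts of $M(\lambda(\zeta))$, $\Lambda+u(\zeta)$, $\lambda(\zeta)+v(\zeta)$ and, on $\cG$, of $M(\Lambda+\zeta I)$ are at least $I/(2L)$. With principal matrix logarithms, define
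\[
E(\Lambda',\zeta)=\tr\log M(\Lambda')-\tr\log M(\lambda(\zeta))-\tr\log(\Lambda'+v(\zeta))+\tr\log(\lambda(\zeta)+v(\zeta)),
\]
\[
X(\zeta)=1_\cG E(\Lambda+\zeta I,\zeta),\qquad Y(\zeta)=1_\cG\Big(G_{ii}(\Lambda+\zeta I)-\frac1{\Lambda_i+u_i(\zeta)}\Big)_{i\in\cI}.
\]
Both $X$ and $Y$ are holomorphic on the disc, with values in $L^2$ spaces over the permutations. Also $\|X(0)\|_2^2=\E[\epsilon^21_\cG]$ and $\|Y(0)\|_2^2=\E[\cE1_\cG]$.

Fix $\zeta$ with $\eta>0$. Let $\mathcal D$ be the closed disc with center ${\rm i}\varrho$ and radius $\varrho-3\eta/4$, where $\varrho=8L^2/\eta$. It contains every $s$ with $|s|\le2L$ and $\im s\ge\eta$. By \eqref{imag} it contains all $\Lambda_i+\zeta$ and both $\lambda_a(\zeta)$.

Let $\Lambda'$ have entries in $\mathcal D$. Then $\|\Lambda'\|\le C/\eta$ and $\im(\Lambda'+v(\zeta))\succeq\eta I/4$. Since $A^\top A\succeq I$, we also have $\im M(\Lambda')\succeq3\eta I/4$, and so $\|M(\Lambda')^{-1}\|\le4/(3\eta)$. The M\"obius map \eqref{Tdef}, formed with the scalars at $\zeta$, has its pole outside $\mathcal D$. It therefore maps $\mathcal D$ onto a closed disc $\cT_a$ containing $0$. By Lemma~\ref{red}, the setting of Appendix~\ref{appmain} holds for $B(\lambda(\zeta))$ with $\ell=C\eta^{-3}$. On an inactive block we keep $\Lambda'_a=\lambda_a(\zeta)I$.

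All matrices in $E(\Lambda',\zeta)$ have their spectra in the upper half-plane. So $E$ is continuous in $\Lambda'$. It vanishes at $\Lambda'=\lambda(\zeta)$, and by \eqref{red1} its exponential is $\det(I+TB(\lambda(\zeta)))$. Hence it equals $\epsilon(T)$. Proposition~\ref{core}(a) and \eqref{red2} now give
\[
\frac{\|X(\zeta)\|_2}{1+\Delta^*}+\frac{\|Y(\zeta)\|_2}{(1+\Delta^*)^{1/2}}\le\exp\big(C|\eta|^{-3C_1}\big).
\]
The same bound holds for $\eta<0$ by conjugation. This majorant satisfies Levinson's condition. Apply his theorem, with $b=r/2$, to the inner products of the two normalized functions with arbitrary unit vectors. We obtain $\|X(0)\|_2\le C(1+\Delta^*)$ and $\|Y(0)\|_2^2\le C(1+\Delta^*)$, as claimed.

\section{Proof of Theorem~\ref{data}}\label{appdata}
The last subsection of Appendix~\ref{appmain} applies with expectations in place of averages over the lists, and with $P_a$ the closure of the range of $F_a$. It gives a unique positive solution, the bound $\|g\|\le C$ on $\cT$, the identity $\epsilon=\epsilon(T)$ and the bound $\cE\le C\Phi(T)$. The map \eqref{Tdef} has derivative $W_i^{-2}\le C$. So $T_i$ is a $C$-Lipschitz function of $\xi_i$, and $\E T_i=0$.

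Let $Z(s)$, $0\le s\le1$, be a Brownian motion with covariance $s\Omega$ and $Z(1)=\xi$. Let $T(s)$ be the conditional expectation of $T$ given the path up to time $s$. This martingale starts at $0$ and stays in the convex set $\cT$. The heat semigroup preserves Lipschitz constants, so ${\rm d}T_i=a_i\,{\rm d}Z_i$ with $|a_i|\le C$. Thus ${\rm d}\langle T_i,T_l\rangle=Q_{il}\,{\rm d}s$, where $Q_{il}=a_i\Omega_{il}a_l$ and $\|Q\|\le C$. With $\circ$ denoting the entrywise product, It\^o's formula gives
\begin{equation}\label{ito}
{\rm d}g=-g\,{\rm d}T\,g+g(Q\circ g)g\,{\rm d}s,\qquad {\rm d}\epsilon=\sum_ig_{ii}\,{\rm d}T_i-\frac12\sum_{i,l}Q_{il}g_{il}^2\,{\rm d}s .
\end{equation}

Since $2\Omega_{il}^2g_{il}^2\le\Omega_{il}^4+g_{il}^4$, we have $\|g(Q\circ g)g\|_F^2\le C(\Phi+\Delta')$. The gradient of $\Phi$ with respect to the entries of $g$ has squared Frobenius norm at most $C\Phi$. So the first-order part of the drift of $\Phi$ is at most $C(\Phi+\Delta')$.

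Next, ${\rm d}\langle g_{jk}\rangle\le\|Q\|\sum_ig_{ji}^2g_{ik}^2\,{\rm d}s\le C(S^2)_{jk}\,{\rm d}s$. So the second-order part of the drift is at most $C(\tr S^2+\tr S^3)$. This is at most $C\Phi$, because $\|S\|\le C$ and $\tr S^2\le\Phi$. Gr\"onwall's lemma gives $\E\Phi(T(s))\le C\Delta'$ for $s\le1$, and hence $\E\cE\le C\Delta'$.

In the second equation of \eqref{ito}, the martingale term has second moment at most $C\int_0^1\E D(T(s))\,{\rm d}s\le C\Delta'$. The drift is at most $\|Q\|_F\Phi^{1/2}\le C\sqrt{n\Phi}$ in absolute value. Therefore $\E|\epsilon|\le C\sqrt{n\Delta'}$.

\end{document}
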